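# Hardness of Placing Fake Targets in Planar Games on Graphs, and a Separation from Traps When the Targets Share a Face

Claude

*Autonomous unpublished manuscript*

**Abstract.** The defender in a reachability game can deceive the attacker with traps, which the attacker does not see, or with fake targets, which it mistakes for goals. Kulkarni, Cohen, Kamhoua and Fu showed that, against an attacker who always moves closer to a perceived goal, fake targets protect at least as many states as traps in the same places. They proposed one greedy algorithm for placing both. We show that the two placement problems differ sharply in approximability, unless P = NP. For this attacker and a strict budget, the best placement of fake targets is NP-hard to approximate within $n^{1-\varepsilon}$, even on $n$-state acyclic planar games of maximum degree three. A ratio of $n$ is trivial. When all true targets lie on one face, the ratio $n^{1/2-\varepsilon}$ remains NP-hard. In contrast, on every planar game whose targets lie on one face, $M$ traps can be placed in polynomial time within a factor $4+2\log_2 M$ of the optimum, with no submodularity assumption.

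**Keywords:** Games on graphs, Strategic deception, Decoy placement, Hardness of approximation, Planar monotone circuits

## 1. Introduction

A defender (P1) who cannot keep an attacker (P2) away from a set of targets may still win by deception. Kulkarni, Cohen, Kamhoua and Fu [1] model this situation as a turn-based game on a graph with two kinds of decoys. Both kinds end the play in P1's favor, but only fake targets change P2's plan. The aim is to place a given number of decoys so that P1 wins from as many states as possible.

When P2 is greedy, that is, takes only rank-reducing moves, fake targets are at least as effective as traps [1, Theorem 2]. Algorithmically, however, [1] treats the two alike. It states parallel structural theorems for them, places them by the same greedy rule, and states a $(1-1/e)$ guarantee under sufficient conditions for sub- or supermodularity. Those conditions quantify over all placements, and a designer would prefer a condition that can be read off the graph. We therefore ask: *if the game graph is planar, which approximation guarantees are possible, and do they depend on the kind of decoy?*

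**Contributions.** Budgets are strict throughout, and P2 is greedy unless we say otherwise.

First, we show that planarity does not help with fake targets. Unless P = NP, their placement has no $n^{1-\varepsilon}$-approximation on acyclic planar games of maximum degree three. The Exponential Time Hypothesis excludes even the ratio $n/(\log n)^C$ for some constant $C$ (Theorem 1). The exponent is optimal, since any single decoy gives ratio $n$.

Second, we consider planar games whose targets lie on one face. These include all planar games with a single target. Here fake target placement is NP-hard to approximate within $n^{1/2-\varepsilon}$ (Theorem 2).

Finally, we give a $(4+2\log_2 M)$-approximation for placing $M$ traps on the latter class (Theorem 3). The greedy algorithm of [1] can lose a factor $\Omega(n)$ there (Example 1). Thus, on this class, the conditional guarantee of [1] has an unconditional logarithmic counterpart for traps, and no comparable one for fake targets unless P = NP.

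**Related Work.** Trap placement was introduced in [2] and extended to fake targets in [1]. Neither paper proves a lower bound. Hardness results are known for other deception models, which have no game graph [3, 4].

Trap placement is a form of influence maximization with deterministic thresholds. Kempe, Kleinberg and Tardos [5] proved $n^{1-\varepsilon}$ inapproximability for that problem by putting a large reward behind an NP-hard test. Bazgan, Chopin, Nichterlein and Sikora [6] did so with thresholds at most two, replicating the test so that a few seeds cannot bypass it. These are the closest lower bounds we know, and we use both ideas. Their graphs are far from planar, and monotone circuits have no planar crossover gadget [7].

Removing crossings with guessed variables goes back to Lichtenstein [8] and is also used in constraint logic [9]. Goles and Montealegre [10] cross signals in planar majority networks by separating them in time, which is loosely analogous to our use of delays. Our algorithm builds on Goldschlager's method of evaluating planar monotone circuits through intervals of true gates [11]; see [12, 13] for the evaluation of circuits with all inputs on one face. Its last step is the ratio-greedy method for budgeted coverage [14].

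Two features distinguish our setting. First, a decoy may be placed at any state, including the output of a test. The test must therefore be replicated, and its copies must cross each other without consuming further decoys. We achieve this with the numerical ranks that fake targets alter and traps do not. Second, our algorithm must choose the true gates rather than evaluate them. A dynamic program over intervals then counts some states repeatedly, and we have to bound this overcount.

Section 2 fixes notation and Section 3 states the problem. Section 4 proves the results, and Section 5 lists what remains open.

## 2. Preliminaries

**Definition 1 (Reachability Game).** A game is a finite directed graph on a set $S$ of $n$ states, each owned by P1 or P2, together with a set $F\subseteq S$ of targets. Targets have no successors, and every other state has at least one. The owner of the current state chooses the next state, and P2 tries to reach $F$.

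For $Y\subseteq S$, the *rank* $r_Y(s)$ is the least number of moves within which P2 can force a visit to $F\cup Y$ from $s$. It is $\infty$ if P2 cannot force a visit. Thus $r_Y=0$ on $F\cup Y$, and elsewhere

$$
r_Y(s)=\begin{cases}1+\max_{s\to s'}r_Y(s')&\text{if P1 owns }s,\\ 1+\min_{s\to s'}r_Y(s')&\text{if P2 owns }s.\end{cases}\tag{1}
$$

We write $W=\{s\notin F: r_\emptyset(s)<\infty\}$.

**Definition 2 (Planar and One-Face Games).** A game is *planar* if its graph is planar. It is a *one-face game* if it has a planar drawing in which all targets lie on a common face.

Degrees count both incoming and outgoing edges, and logarithms have base 2. A $\rho$-approximation is a deterministic polynomial-time algorithm that returns a feasible solution of value at least $\mathrm{OPT}/\rho$. Our lower bounds apply even if this is required only for large $n$. The Exponential Time Hypothesis (ETH) [15] implies that 3SAT on $m$ variables cannot be decided in time $2^{o(m)}$.

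## 3. Problem Formulation

A *placement* consists of disjoint sets $X,Y\subseteq W$ of traps and fake targets. Their elements are the *decoys*. P2 believes that its goal is $F\cup Y$. At a state $s$ it may move to any *greedy successor*, meaning a successor $s'$ with $r_Y(s')<r_Y(s)$.

**Definition 3 (Protected States).** No target is protected. A state $s\in W$ is *protected* if one of the following holds:

- $s$ is a decoy;
- P1 owns $s$ and some successor of $s$ is protected;
- P2 owns $s$ and all greedy successors of $s$ are protected.

This recursion on $r_Y$ solves the hypergame of [1, Definition 8]. The protected states therefore form the stealthy deceptive sure winning region $\mathsf{DSWin}_1(X,Y)$ of [1].

**Problem 1** ([1, Eq. (2)])**.** Given a game and budgets $M,N$, maximize $|\mathsf{DSWin}_1(X,Y)|$ subject to $|X|\le M$ and $|Y|\le N$.

We call the case $M=0$ *fake target placement* and the case $N=0$ *trap placement*.

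**Example 1.** Take one target $f$, edges $x_1\to f$ and $x_2\to f$, and $m$ states of P2, each with successors $x_1$ and $x_2$. Add two paths $p_i'\to p_i\to f$ for $i=1,2$. This is a one-face game with $m+7$ states. A trap at $x_1$ protects only $x_1$, while a fake target there protects $m+1$ states.

For $M=2$ and $N=0$, the algorithm of [1] adds the best single trap twice. It chooses $p_1$ and $p_2$ and protects four states. Traps at $x_1$ and $x_2$ protect $m+2$.

## 4. Main Results

Sections 4.1–4.3 construct a planar game whose ranks verify a satisfying assignment and tolerate misplaced decoys. Section 4.4 derives the lower bounds. Sections 4.5 and 4.6 give the algorithm for traps.

### 4.1. Boolean Programs without Crossings

A *row program* acts on a left-to-right row of Boolean wires. It starts with the empty row and ends with a single output wire. Each step does one of the following:

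- replaces a wire by two adjacent copies;
- deletes a wire;
- replaces two adjacent wires by their AND or their OR;
- makes a *guess*, which inserts adjacent wires $z,\bar z$ anywhere in the row, for a new variable $z$.

**Lemma 1.** From a 3-CNF formula $\varphi$ one can construct in polynomial time a row program whose output is true for some values of the guesses if and only if $\varphi$ is satisfiable.

*Proof.* First allow swaps of adjacent wires. Guess the variables of $\varphi$. For each clause, move copies of its literals to the right end and take their OR. Take the AND of the results and delete the other wires.

Now replace each swap of wires $a,b$ as follows. Two guesses produce the wires $s,\bar s,a,b,\bar t,t$. Copy $a$ and $b$, and compute

$$c=(\bar s\wedge a)\vee(a\wedge b)\vee(b\wedge\bar t).$$

Copy $c$ and output $(s\wedge c,\ c\wedge t)$. Only adjacent wires are combined.

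If $s$ is true then $c\le b$, and if $t$ is true then $c\le a$. So the output is always at most $(b,a)$ coordinatewise. By monotonicity, the new guesses cannot make a false program output true. The choice $s=b$, $t=a$ gives $c=a\vee b$ and output exactly $(b,a)$. ∎

### 4.2. Computing with Ranks

We build games by operating on a row in the same manner. Each wire is now attached to a state that has already been created, and its rank is the rank of that state. Fix positive integers $U$ and $\theta$, to be chosen later. The operations are:

- **Copy.** Create a state whose only successor is the state of a given wire. Replace that wire by two wires attached to the new state.
- **Max, min.** Create a state of P1 (for max) or P2 (for min) whose successors are the states of two adjacent wires. Replace both by one wire attached to the new state.
- **Delay by $d$.** Create a path of $dU$ states leading into the state of a given wire. Replace the wire by one attached to the start of the path.
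- **Clock.** Create a target, insert a wire attached to it, and delay that wire by $\theta$.
- **Drop.** Delete a wire.

States with at most one successor may belong to either player. States created by copy, max or min are *gates*. We will always choose $U$ larger than the number of gates on any directed path.

Draw the operations at increasing heights and the wires as disjoint vertical curves. A wire becomes a downward edge when an operation other than drop consumes it. The resulting game is acyclic and planar, has maximum degree at most three, and satisfies $W=S\setminus F$. If every clock is created at the right end of the row, a horizontal ray joins each target to the outer face, so it is a one-face game.

Given a placement, the *level* of a wire of rank $r$ is $\lfloor r/U\rfloor$. The *nominal functions* of copy, max, min, delay and clock are the identity, the maximum, the minimum, addition of $d$, and the constant $\theta$. The *nominal level* of a wire is $0$ if it is attached to a fake target. Otherwise it is the nominal function of the operation that created it, applied to the nominal levels of the inputs.

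To *test* a wire, insert a clock immediately to its right and apply min. We call this min gate a *test*.

**Lemma 2.** The following statements hold for every placement.

(a) The level of a wire is at most its nominal level.

(b) If the states created by an operation contain no decoy, the level of each output is at least the nominal function of the levels of the inputs.

(c) If a tested wire has level less than $\theta$, the test is protected.

(d) If a tested wire has level at least $\theta$, and the test and its clock contain no decoy, then the test and all states of the clock are unprotected.

*Proof.* (a) By induction using (1), the rank of a wire is at most $U$ times its nominal level plus the largest number of gates on a path from its state. The second term is less than $U$.

(b) This follows directly from (1).

(c) The test has rank at most $\theta U$. Every move of P1 and every greedy move of P2 lowers the rank, so every such play from the test reaches $F\cup Y$ within $\theta U$ moves. A path from the test to $F$ traverses a whole clock and has length at least $\theta U+1$. Hence every such play reaches a decoy.

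(d) The clock is a decoy-free path to a target, so its states are unprotected. Its first state has rank $\theta U$ and is therefore a greedy successor of the test. ∎

An *exchange* of two adjacent wires is a max followed by a copy. Its two outputs have the same rank, and we may assign them the roles of the two inputs in either order. An exchange loses information. The next construction uses delays to ensure that this loss is harmless.

### 4.3. A Planar Verifier

Let $\varphi$ have $\nu$ literal occurrences, and let its row program make $k$ guesses. The budget will be $N=k$. Put $w=2k+1$.

We use two types of wires. *Data wires* correspond to the wires of the program. *Alarm wires* report that a guess has received no decoy, and each has a *color* in $\{1,\dots,w\}$. Between steps of the program, all alarm wires lie to the right of all data wires.

Every wire of either type has an integer *offset*, fixed by the construction. Copying preserves the offset, and delaying a data wire by $d$ adds $d$ to it. The steps of the program are simulated as follows.

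**Copy and deletion.** Apply copy or drop.

**AND and OR.** Delay the wire with the smaller offset until the offsets agree. Apply max for AND and min for OR, keeping the common offset.

**Guess.** Obtain two adjacent spare wires at the required position by copying a neighboring wire twice. For the first guess, when the row is empty, create two clocks at the right end instead. Then proceed as follows.

1. Delay each spare wire by $\theta$. The states to which they are now attached are the *sites* of $z$ and $\bar z$.
2. Copy both wires and apply min to the two middle copies. This gives three wires $z,g,\bar z$.
3. Copy $g$ until it has $w+2$ copies.
4. Delay the two outer copies of $g$ by $1$. Combine them by min with $z$ and $\bar z$, respectively. The results are the two new data wires. The other $w$ copies become alarm wires, one of each color. All these wires have offset $0$.
5. Move the new alarm wires, rightmost first, past all data wires to their right. To pass a data wire, first delay it, if necessary, to the offset of the alarm wire. Let $o$ be the resulting offset of the data wire. Apply an exchange. The left output is the data wire, with offset $o$. The right output is the alarm wire, with offset $o+1$.

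The states created in steps 1–3 form the *core* of the guess. The $k$ cores are pairwise disjoint.

**Output.** When the program ends, define $\theta$ as one more than the largest offset in the row. Offsets do not depend on $\theta$ or $U$, so this is not circular. The largest offset grows by at most one per exchange, so $\theta$ is polynomial in $\nu$.

Delay the single data wire to offset $\theta-1$, and copy it into $w$ further alarm wires, one of each color. Sort all alarm wires by color using exchanges, and merge the wires of each color by max. This leaves a *bundle*: $w$ adjacent alarm wires with colors $1,\dots,w$.

The game built so far is the *verifier*. It has $\mathrm{poly}(\nu)$ gates, independently of $U$, and $U\cdot\mathrm{poly}(\nu)$ states.

We also color states. A state receives the color of every alarm wire attached to it, and the max gate of an exchange receives the colors of its inputs. Every state has at most two colors, and this will remain true when we extend the game. Since $w>2k$, every placement of at most $k$ decoys leaves a *clean* color, one whose states contain no decoy.

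**Lemma 3.**

(a) If $\varphi$ is satisfiable, some $k$ fake targets give every wire of the bundle nominal level at most $\theta-1$.

(b) If $\varphi$ is unsatisfiable and there are at most $k$ decoys, every bundle wire of a clean color has level at least $\theta$.

*Proof.* (a) Fix guesses that make the output true. For each guess, put a fake target at the site of its true literal. We claim that alarm wires and true data wires have nominal level at most their offset, and that false data wires have nominal level at most their offset plus one.

In a guess, $g$ has nominal level $0$, so the claim holds after step 4. Copies, delays, AND and OR preserve it. In step 5, the alarm wire enters the exchange with nominal level at most $o$. The common output thus has nominal level at most $o$ if the data wire is true, and at most $o+1$ otherwise. This proves the claim for both outputs.

The last data wire is true. So all wires that are sorted and merged have nominal level at most $\theta-1$, and so does the bundle.

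(b) Let $j$ be clean. An alarm wire of color $j$ passes only through copy and max gates of color $j$. By Lemma 2(b), its level never decreases. It therefore suffices to find one such wire that is created with level at least $\theta$.

If some core contains no decoy, both its sites have level at least $\theta$. Then so do all alarm wires created by that guess.

Otherwise, each of the $k$ cores contains exactly one decoy, and there is no decoy outside the cores. For each guess, consider its two sides, each consisting of a delay from step 1 and the following copy gate. Choose a side without a decoy, declare its literal false, and declare the opposite literal true. In step 4, the false data wire is the min of a wire of level at least $\theta\ge1$ and a wire that has just been delayed by $1$. Its level is at least $1$.

It follows by induction that every false data wire has level at least its offset plus one. Indeed, a false AND has a false input, a false OR has two, and copies, delays and exchanges preserve the bound. By Lemma 1, the last data wire is false. After its final delay it has level at least $\theta$, and so does the alarm wire of color $j$ copied from it. ∎

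### 4.4. Hardness of Fake Target Placement

It remains to turn the gap in levels into a gap in the number of protected states.

To *mix* a bundle, apply exchanges at positions $(1,2),\dots,(w-1,w)$ and then at $(w-2,w-1),\dots,(1,2)$, keeping every color in its position. A mix does not raise the largest nominal level, and it does not lower the level of a clean color. If it contains no decoy, each output has level at least that of every input.

**Theorem 1.** Consider fake target placement on acyclic planar games of maximum degree three.

(a) Unless P = NP, it has no $n^{1-\varepsilon}$-approximation for any fixed $\varepsilon>0$.

(b) There is a constant $C$ such that, under ETH, it has no $n/(\log n)^C$-approximation.

*Proof.* Attach to the verifier a complete binary tree of *stages* of depth $d$. A stage receives a bundle, mixes it, and tests each of its wires. Each test, its output wire and its clock take the color of the tested wire. A stage that is not a leaf then copies all $w$ wires and sorts the copies by exchanges into two adjacent bundles, one for each child.

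A stage has $O(w^2)$ gates, and a path meets at most $d+1$ stages. We can therefore take $U=\mathrm{poly}(\nu,d)$. Let $q=\mathrm{poly}(\nu,d)$ bound the number of states in the verifier and in each stage. Then $2^d\le n\le 2^{d+1}q$.

Suppose $\varphi$ is satisfiable, and use the placement of Lemma 3(a). Every bundle wire has nominal level at most $\theta-1$. By Lemma 2(a) and (c), every test is protected. Thus $\mathrm{OPT}\ge 2^d\ge n/(2q)$.

Suppose $\varphi$ is unsatisfiable, and fix at most $k$ decoys. By Lemmas 3(b) and 2(b), a clean color has level at least $\theta$ at the entrance of every stage. In a stage without decoys, all wires then have level at least $\theta$ after the mix. By Lemma 2(d), its tests and clocks are unprotected. So are the gates created after its tests, since a non-decoy with no protected successor is unprotected. If the parent stage also has no decoy, the same reasoning applies to the gates of the mix, and the entire stage is unprotected.

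Protected states are therefore confined to the verifier, the root stage, the at most $k$ stages with decoys, and their at most $2k$ children. Thus $\mathrm{OPT}\le(3k+2)q$.

The ratio of the two bounds is at least $n/(\nu+d)^c$ for an absolute constant $c$. The value of a placement can be computed in polynomial time, so an approximation with a smaller ratio decides whether $\varphi$ is satisfiable.

For (a), take $d=\lceil(2c/\varepsilon)\log\nu\rceil$. The game has polynomial size, and $n^\varepsilon\ge\nu^{2c}>(\nu+d)^c$ for large $\nu$.

For (b), take $d=\lceil\nu^{1/4}\rceil$. Then $(\nu+d)^c<d^{5c}\le(\log n)^{5c}$ for large $\nu$, so we may set $C=5c$. A formula on $m$ variables without repeated clauses has $\nu=O(m^3)$. It would be decided in time $2^{O(m^{3/4})}$, contrary to ETH. ∎

The tree uses clocks in the interior of the drawing. The next construction keeps them on the boundary.

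**Theorem 2.** Unless P = NP, fake target placement has no $n^{1/2-\varepsilon}$-approximation for any fixed $\varepsilon>0$, even on acyclic one-face games of maximum degree three.

*Proof.* Attach a chain of $R$ stages to the verifier. Each stage mixes the bundle and copies its rightmost wire. The left copy stays in the bundle. The right copy is tested, and the result is delayed by $1$ and dropped. We call this delay the *tail*, and the clock, test and tail together the *outlet* of the stage. Every clock is created at the right end, so this is a one-face game.

Let $U$ be one more than the total number of gates. Then $R\le U\le R\cdot\mathrm{poly}(\nu)$. For some $q=\mathrm{poly}(\nu)$, each outlet has at most $qR$ states, and at most $qR$ states lie outside the outlets. Hence $R^2\le n\le 2qR^2$.

If $\varphi$ is satisfiable, Lemmas 3(a) and 2 give a placement that protects every test, and hence every tail. Thus $\mathrm{OPT}\ge RU\ge R^2$.

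If $\varphi$ is unsatisfiable and there are at most $k$ decoys, a clean color has level at least $\theta$ at the entrance of every stage. By Lemma 2(d), a stage without decoys has an entirely unprotected outlet. Thus $\mathrm{OPT}\le(k+1)qR$.

The ratio of these bounds is $R/((k+1)q)\ge\sqrt n/\mathrm{poly}(\nu)$, where the polynomial does not depend on $R$. It exceeds $n^{1/2-\varepsilon}$ when $R$ is a sufficiently large fixed power of $\nu$. ∎

### 4.5. Compositional Structure of Trap Placement

Now consider any one-face game, with no restriction on cycles or degrees, and let $Y=\emptyset$. Traps do not change ranks. Keep the states $W\cup F$ and the rank-reducing edges, which include all edges leaving P1's states in $W$. Merge the targets into one vertex $f$, and merge parallel edges. Because the targets share a face, the result is a planar acyclic graph $D$ whose only sink is $f$. Fix a planar embedding of $D$.

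The protected set is the *closure* $\mathrm{cl}(X)$, which is monotone in $X$. It excludes $f$. It contains $v\in W$ exactly when $v\in X$, or P1 owns $v$ and some successor in $D$ lies in $\mathrm{cl}(X)$, or P2 owns $v$ and all successors in $D$ do.

Order the vertices of $D$ so that every edge points to an earlier vertex. In what follows, connectivity ignores edge directions. For $v\in W$, let $K_v$ be the component containing $v$ in the subgraph induced by $v$ and all later vertices. Each component of $K_v-v$ equals $K_u$ for its earliest vertex $u$, and we call such a $u$ a *child* of $v$. This defines a rooted forest on $W$ in which the subtree of $v$ has vertex set $K_v$.

Let $E_v$ be the set of edges between $K_v$ and its complement. All of them leave $K_v$, and they include the outgoing edges of $v$. If $v$ is a root, they all point to $f$.

The complement of $K_v$ is connected, because each of its vertices has a directed path to $f$ and no such path can enter $K_v$. So $E_v$ is a cycle in the planar dual. This gives it a cyclic order, up to reversal, which is also its order around the vertex obtained by contracting either side. An *arc at $v$* is a nonempty set of consecutive edges of $E_v$. There are $O(n^2)$ arcs at each state.

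For a child $u$ of $v$, call $B_u=E_u\cap E_v$ the *block* of $u$. Let $C_u=E_u\setminus B_u$, the nonempty set of edges from $K_u$ to $v$. The blocks and the outgoing edges of $v$ partition $E_v$.

**Lemma 4.** Each block $B_u$ is consecutive in $E_v$. The cyclic order of $E_u$ consists of $B_u$, in the same linear order, followed by $C_u$.

*Proof.* Contract the complement of $K_v$ to a vertex $o$, and contract $K_{u'}$ to a vertex $u'$ for every child $u'$. Delete loops. The claim is trivial if $|B_u|\le1$. Otherwise, the edges of $B_u$ join $u$ to $o$ in parallel and divide the sphere into regions. The vertices other than $u$ and $o$ induce a connected graph, since all children are adjacent to $v$. They therefore lie in one region, as do all other edges at $u$ and at $o$. ∎

**Definition 4 (Derivation).** A derivation is a nonempty finite tree. Each node has a state in $W$ and one of the marks *trap*, *won* or *idle*. Each edge of the tree, called a *link*, joins a node at some state $v$ to a node at a child $u$ of $v$, and is labeled by an arc at $u$. It is an *output* of the first node and an *input* of the second. Every node, with state $v$, satisfies the following conditions.

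- **(D1)** Its inputs have pairwise disjoint labels, and it has at most one output for each child of $v$. Unless it is marked trap, it has an input.
- **(D2)** Every edge in one of its output labels either lies in one of its input labels, or points to $v$. The second option is allowed only if the node is not idle.
- **(D3)** If it is marked won, its input labels contain some outgoing edge of $v$ when P1 owns $v$, and all of them when P2 owns $v$.

The *cost* of a derivation is its number of trap nodes. For $\Omega\subseteq W$, its *$\Omega$-value* is the number of non-idle nodes whose state lies in $\Omega$. Several nodes may have the same state, so the value can overcount.

The *cone* of a node consists of that node and all nodes reached from it by repeatedly following inputs.

**Lemma 5.** Every derivation has the following properties.

(a) Every cone is connected and contains a trap node.

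(b) If $X$ contains the states of all trap nodes in the cone of a non-idle node, then the state of that node lies in $\mathrm{cl}(X)$.

(c) Distinct nodes with the same state have disjoint cones.

In particular, a derivation of cost $c$ has at most $nc$ nodes.

*Proof.* Following an input moves to the parent state. Repeating this ends at a node without inputs, which is a trap node by (D1). This proves (a).

For (b), process the cone in the order of its states. By (D2), (D3) and induction, the state of every non-idle node and the head of every edge in every output label lie in $\mathrm{cl}(X)$.

For (c), let $\beta$ lie in the cone of $\alpha$. Then $\alpha$ is reached from $\beta$ by following outputs along the unique forest path between their states. By (D1), there is at most one way to do so. Hence $\beta$ and the state of $\alpha$ determine $\alpha$. ∎

The next lemma shows that derivations can describe any closure while paying for each trap only once.

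**Lemma 6.** For all $X,\Omega\subseteq W$, there is a family of derivations with total cost $|X|$ and total $\Omega$-value $|\mathrm{cl}(X)\cap\Omega|$.

*Proof.* Put $Z=\mathrm{cl}(X)$. Call an edge *live* if its head is in $Z$, and *dead* otherwise. A *run at $v$* is a maximal arc at $v$ consisting of live edges. Runs at different states are treated as different objects. Roots have no runs.

For each $v$, form an auxiliary graph whose vertices are the runs at $v$, the runs at its children, and $v$ itself if $v\in Z$. Join a run at $v$ to a run at a child if they share an edge. If $v\in Z$, join it to every run containing an edge incident with $v$.

Make each component of this graph a node with state $v$. Mark the component containing $v$ as trap if $v\in X$, and as won otherwise. Mark the other components idle. Each run at a state $u$ belongs to one node at $u$ and to one node at its parent. Make it a link between them, labeled by itself.

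The resulting multigraph has the required total cost and value. Conditions (D2) and (D3) hold by construction. Input labels are disjoint, since they are distinct runs at one state. A won node has an input by (D3). An idle node has some link, and hence has an input by (D2). It remains to show that each node has at most one output per child and that there is no cycle. Both follow from the next statement.

> $(*)$ If $I\ne J$ are runs at $u$, the nodes having $I$ and $J$ as outputs are not joined by any path, even of length zero, whose states all lie outside $K_u$.

The case of length zero gives the condition on outputs. Moreover, the runs at $u$ are the only links between nodes inside and outside $K_u$. A cycle through one of them would therefore contain a path forbidden by $(*)$.

We prove $(*)$ by induction from the roots, where it is vacuous. Let $u$ be a child of $v$, and suppose a simple path violates $(*)$ for $I,J$. By $(*)$ for $v$, the path stays within $K_v$. List its nodes at $v$ in order as $\alpha_0,\dots,\alpha_m$, where $\alpha_0$ has output $I$ and $\alpha_m$ has output $J$. Consecutive nodes in this list have outputs at a common child other than $u$. Each $\alpha_i$ has at least two outputs.

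**Case $v\in Z$.** The edges of $C_u$ are live and lie in one run. By symmetry, assume this run is not $I$. By Lemma 4, $I$ lies in $B_u$ and is flanked on both sides by dead edges of $B_u$. So the same set of edges is also a run at $v$. These two runs form a component of the auxiliary graph by themselves. Then $\alpha_0$ has only one output, a contradiction.

**Case $v\notin Z$.** All edges into $v$ are dead, and so is some outgoing edge of $v$. Cut the cyclic order of $E_v$ at that edge. The blocks and the runs at $v$ become intervals of a line.

By Lemma 4, the runs at a child are exactly the nonempty intersections of its block with the runs at $v$. Hence each $\alpha_i$ has exactly one input $R_i$, and $I=R_0\cap B_u$ and $J=R_m\cap B_u$. As $I\ne J$, some dead edge $e\in B_u$ lies between $R_0$ and $R_m$.

Every run at $v$, and every block other than $B_u$, lies entirely on one side of $e$. Since $R_{i-1}$ and $R_i$ meet a common such block, all the $R_i$ lie on the same side. This is again a contradiction. ∎

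### 4.6. An Approximation Algorithm for Trap Placement

We may assume $1\le M\le|W|$. Put $\lambda=1+\log M$.

**Lemma 7.** Given $\Omega$, one can find in polynomial time a derivation that maximizes the ratio of $\Omega$-value to cost among derivations of cost at most $M$.

*Proof.* A *branch* is defined like a derivation, except that it is rooted and its root has one dangling link. The *type* of this link consists of its label, the state at which the label is an arc, and whether it is an input or an output. Conditions (D1)–(D3) involve only one node and the labels of its links. Branches of the same type are therefore interchangeable.

For $h=0,\dots,nM$, we tabulate the largest value of a branch of height at most $h$, for every type and every cost at most $M$. We do the same for rooted derivations. By Lemma 5, this range of heights covers every derivation of cost at most $M$.

To compute an entry, try every state $v$ and mark for the root. Its dangling link, if any, is prescribed. Each of its other links contributes a cost and a value from the table for height $h-1$. We choose these links by an inner dynamic program that scans $E_v$ once in cyclic order, starting at an outgoing edge of $v$. It remembers:

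- the input, if any, containing the first edge;
- the input, if any, containing the current edge;
- the output, if any, chosen for the current block;
- the cost so far, whether an input has been chosen, and one bit for (D3).

Inputs are arcs and blocks are consecutive, so this information suffices to check (D1)–(D3) edge by edge. Children with empty blocks are then processed one at a time. Both dynamic programs have polynomially many states. Backtracking recovers an optimal derivation of each feasible cost, and each has at most $nM$ nodes. ∎

We now remove the overcount.

**Lemma 8.** From a derivation of cost $c\le M$ and $\Omega$-value $V$, one can find in polynomial time a set $X$ with $1\le|X|\le c$ and

$$\frac{|\mathrm{cl}(X)\cap\Omega|}{|X|}\ge\frac{V}{\lambda c}.$$

*Proof.* A tree with $c'\ge1$ trap nodes has a *center*, a node whose removal leaves components with at most $c'/2$ trap nodes each. Record the whole derivation, remove a center, and recurse on the components that contain a trap node.

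For each recorded subtree $Q$, let $X_Q$ be the set of states of its trap nodes. Each trap node lies in at most $\lambda$ recorded subtrees, so $\sum_Q|X_Q|\le\lambda c$.

By Lemma 5(a), the cone of a node $\alpha$ stays inside one recorded subtree until the chosen center belongs to the cone. Assign $\alpha$ to that subtree $Q$. If $\alpha$ is not idle, its state lies in $\mathrm{cl}(X_Q)$ by Lemma 5(b).

The cones of all nodes assigned to $Q$ contain the center of $Q$. By Lemma 5(c), these nodes have distinct states. Therefore $\sum_Q|\mathrm{cl}(X_Q)\cap\Omega|\ge V$, and one of the sets $X_Q$ has the required ratio. ∎

**Algorithm 1 (Trap Placement in One-Face Games).**

1. Set $\Omega_1=W$.
2. For $i=1,2,\dots$, apply Lemmas 7 and 8 to $\Omega_i$ to obtain $X_i$, and set $\Omega_{i+1}=\Omega_i\setminus\mathrm{cl}(X_i)$. Stop at the first index $t$ with $|X_1|+\dots+|X_t|\ge M$.
3. Return whichever of $X_t$ and $X_1\cup\dots\cup X_{t-1}$ has the larger closure.

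**Theorem 3.** Algorithm 1 is a $(4+2\log M)$-approximation for trap placement on one-face games.

*Proof.* There are at most $M$ iterations, and both candidates in step 3 have size at most $M$. Let $X^*$ be an optimal placement, and put $L=\left|\bigcup_{i\le t}\mathrm{cl}(X_i)\right|$.

For each $i\le t$ we have $|\mathrm{cl}(X^*)\cap\Omega_i|\ge\mathrm{OPT}-L$. By Lemma 6, some derivation of cost at most $M$ has ratio of $\Omega_i$-value to cost at least $(\mathrm{OPT}-L)/M$. Lemmas 7 and 8 then give

$$|\mathrm{cl}(X_i)\cap\Omega_i|\ge\frac{|X_i|}{\lambda M}\,\max\{\mathrm{OPT}-L,\,0\}.$$

The left sides sum to $L$. Hence $\lambda L\ge\mathrm{OPT}-L$, that is, $L\ge\mathrm{OPT}/(1+\lambda)$.

By monotonicity, the closures of the two candidates together cover all $L$ states. One of them has size at least $\mathrm{OPT}/(2+2\lambda)=\mathrm{OPT}/(4+2\log M)$. ∎

The paper [1] also studies an almost-sure criterion. There, P2 takes with positive probability every move that stays in its winning region [1, Definition 9].

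**Corollary 1.** On acyclic one-face games, placing $M$ traps and $N$ fake targets under the almost-sure criterion has a $(4+2\log(M+N))$-approximation, for $M+N\ge1$.

*Proof.* In an acyclic game every state is winning for P2, so P2 takes every move with positive probability. All plays have bounded length. The almost-sure deceptive winning region is therefore $\mathrm{cl}(X\cup Y)$, computed with all edges kept in $D$. Lemmas 4–8 and the proof of Theorem 3 use only that $D$ is planar and acyclic with one sink. Run Algorithm 1 with budget $\min\{M+N,|W|\}$, and divide its output between the two budgets. ∎

## 5. Conclusion

The experiments of [1] compare four settings: traps or fake targets, under sure or almost-sure winning. On acyclic one-face games, three of these settings have logarithmic approximations. The fourth, fake targets against a greedy attacker, is NP-hard to approximate within $n^{1/2-\varepsilon}$. When the targets may lie on different faces, its hardness rises to $n^{1-\varepsilon}$, which has the optimal exponent. These results concern planarity of the game graph itself. They make no claim about the cat-and-mouse game of [1], whose states are pairs of grid cells.

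Three questions remain. First, we do not know the optimal exponent for fake targets on one-face games, which lies between $1/2$ and $1$ unless P = NP. Second, our algorithm does not cover traps in planar games whose targets lie on many faces. Third, Lemma 3 relies on the exact budget, so fake target placement on planar games might become easier if the algorithm may use more decoys than the optimum.
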